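\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}

\title{A Short Proof of the Oracle Complexity of\\
Zeroth-order Langevin Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Langevin Monte Carlo can be run with noisy function values in place of
gradients. The main theorem of Roy, Shen, Balasubramanian and Ghadimi says
that, for a smooth strongly log-concave target on $\R^d$, this gives accuracy
$\epsilon$ in Wasserstein distance after
$O(d\epsilon^{-2}\log(d/\epsilon))$ iterations, each using
$O(\max(1,\sigma^2)d)$ evaluations. We give a short, self-contained proof
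that uses neither stochastic calculus nor gradient flows. One step of the
algorithm is compared with one trajectory of Newton's equation. A single
polarization identity then controls the contraction, the discretization
error, the smoothing bias and the unbounded part of the variance. The
resulting bound has a better dependence on the condition number. We also
correct the tuning in the original statement, which fails as printed even for
a Gaussian target.
\end{abstract}

\section{Introduction}

Langevin algorithms sample from a density
\[
\pi(\theta)\propto e^{-f(\theta)},\qquad \theta\in\R^d,
\]
by adding Gaussian noise to gradient descent on $f$. When only noisy values of
$f$ can be observed, the gradient may be replaced by finite differences along
random directions. Roy, Shen, Balasubramanian and Ghadimi~\cite{RSBG} bounded
the cost of the resulting algorithm, ZO-LMC. The subject of this note is their
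main result, Theorem~2.1 of~\cite{RSBG}. All numbering and quoted formulas
refer to the arXiv text dated January 2021. Three existing lines of argument
bear on this theorem.

\begin{itemize}
\item \textbf{Coupling with the diffusion.} The proof in~\cite{RSBG} follows
Dalalyan and Karagulyan~\cite{DK} and couples the chain with a stationary
Langevin diffusion. It imports from~\cite{DK} a contraction lemma, a local
error estimate for the diffusion, and a lemma solving a nonlinear recursion.
It imports a variance bound from~\cite{BG}. It then bounds the bias separately
and extracts the state-dependent variance from under a square root. The recent
analysis of a related algorithm by Li and Spall~\cite{LS} follows the same
plan, and assumes a uniform $L_2$ bound on the gradient along the chain.

\item \textbf{Optimization over measures.} Durmus, Majewski and
Miasojedow~\cite{DMM} obtain a linear recursion for the squared Wasserstein
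distance, for exact or unbiased gradients. Their argument rests on the
evolution variational inequality for the heat flow in Wasserstein space.

\item \textbf{Cancellation of local errors.} For exact gradients, Pedrotti and
Whalley~\cite{PeW} obtain a sharper discretization error by solving a Poisson
equation through the spectral calculus of the Langevin generator. The
extensions to noisy gradients require unbiased errors with fourth
moments~\cite{PaW} or uniformly sub-Gaussian errors~\cite{XR}. The estimator
considered here need not satisfy either condition.
\end{itemize}

\subsection{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and
$\|X\|_{L_2}=(\E\|X\|^2)^{1/2}$. The distance $W_2(\mu,\mu')$ is the infimum
of $\|X-Y\|_{L_2}$ over all couplings $X\sim\mu$, $Y\sim\mu'$. The hypotheses
on the potential are those of~\cite{RSBG}.

\begin{assumption}\label{as:f}
The function $f$ is differentiable and $m$-strongly convex, and $\nabla f$ is
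$M$-Lipschitz, where $0<m\le M$.
\end{assumption}

We put $\kappa=M/m$. As in~\cite{RSBG}, constants in $O(\cdot)$ may depend on
$m$ and $M$. Logarithms inside $O(\cdot)$ are understood to be at least $1$.

\subsection{The Zeroth-order Oracle and Estimator}

\begin{assumption}\label{as:F}
The oracle returns $F(\theta,\xi)$, where $F$ is measurable and
differentiable in $\theta$, and for every $\theta$,
\[
\E F(\theta,\xi)=f(\theta),\qquad
\E\|\nabla F(\theta,\xi)-\nabla f(\theta)\|^2\le\sigma^2 .
\]
\end{assumption}

For a radius $\nu>0$ and a batch size $b$, the Gaussian smoothing
estimator~\cite{NS,BG} is
\begin{equation}\label{eq:g}
g_{\nu,b}(\theta)=\frac1b\sum_{i=1}^b
\frac{F(\theta+\nu u_i,\xi_i)-F(\theta,\xi_i)}{\nu}\,u_i ,
\end{equation}
where the $u_i\sim N(0,I_d)$ and the copies $\xi_i$ of $\xi$ are all
independent.

\subsection{Our Contributions}

\begin{enumerate}
\item Theorem~\ref{thm:bound} is an explicit Wasserstein bound for ZO-LMC with
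any radius and batch size. Its proof uses Liouville's theorem, integration by
parts, three Gaussian moments and a polarization identity, and it ends by
summing a geometric series. It invokes no result from the sampling or
zeroth-order literature.

\item Theorem~\ref{thm:main} deduces the iteration and oracle complexities
claimed in~\cite[Theorem~2.1]{RSBG}, under the same assumptions and over the
whole stated range of $\epsilon$. The printed tuning must be corrected for the
claim to be true (Remark~\ref{rem:tuning}). We also prove what the printed
tuning does give.

\item The same argument covers ZO-LMC with independent noise in each
evaluation (Section~\ref{sec:one}).
\end{enumerate}

The ingredients have precedents. A Langevin step is one leapfrog step of
Hamiltonian Monte Carlo~\cite{Neal}, a viewpoint used in~\cite{CG} for the
Metropolis-adjusted chain. Coupling numerical and exact Hamiltonian dynamics
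through a shared velocity is standard~\cite{MS,BE}. Writing an integral as an
expectation over a random time recalls the randomized midpoint
method~\cite{SL}. Lemma~\ref{lem:polar} without its negative term is
essentially the inequality used to derive~\cite[(15)]{PeW}. Absorbing gradient
noise into such a negative term is familiar from stochastic gradient
descent~\cite{NSW}. The point of this note is the combination: smoothing and
discretization both amount to evaluating $\nabla f$ at a randomly displaced
point, so one application of that lemma handles every error term. The proofs
are in the appendix.

\section{Oracle Complexity under Strong Log-concavity}\label{sec:main}

The ZO-LMC algorithm with step size $h>0$ is
\begin{equation}\label{eq:alg}
x_{n+1}=x_n-h\,g_{\nu,b}(x_n)+\sqrt{2h}\,\varepsilon_{n+1},
\qquad \varepsilon_{n+1}\sim N(0,I_d),
\end{equation}
where $\varepsilon_{n+1}$ and the variables in~\eqref{eq:g} are drawn
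independently at each step. Let $\varpi_n$ be the law of $x_n$, and suppose
that $w_0=W_2(\varpi_0,\pi)$ is finite.

\begin{theorem}\label{thm:bound}
Let Assumptions~\ref{as:f} and~\ref{as:F} hold, and let
\begin{equation}\label{eq:step}
Mh\Bigl(1+\frac{2(d+1)}{b}\Bigr)\le 1 .
\end{equation}
Put $\Lambda=\sqrt M+\sigma+M\nu\sqrt{d+4}$. Then for all $n\ge0$,
\begin{equation}\label{eq:bound}
W_2^2(\varpi_n,\pi)\le(1-mh)^n w_0^2+\frac{R}{m},\qquad
R=Md\Bigl(\nu^2+\frac h3\Bigr)+\frac{2hd(d+2)\Lambda^2}{b}.
\end{equation}
\end{theorem}

Substituting parameters gives the complexity theorem.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:f} and~\ref{as:F} hold, and let
\[
0<\epsilon\le\sqrt{\frac{m(d+5)}{8M^2}},\qquad
b=\lceil\max(1,\sigma^2)\,d\rceil,\qquad
N\ge\frac{2}{mh}\log\frac{2w_0}{\epsilon}.
\]
\begin{enumerate}
\item[(a)] We have $W_2(\varpi_N,\pi)\le\epsilon$ whenever
\begin{equation}\label{eq:tuning}
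h\le\frac{m}{100(M+1)}\cdot\frac{\epsilon^2}{d},\qquad
\nu\le\frac{1}{2\sqrt\kappa}\cdot\frac{\min(\epsilon,m^{-1/2})}{\sqrt d}.
\end{equation}
With the largest such $h$, and $w_0$ at most polynomial in $d$, the numbers of
iterations and of oracle calls needed are therefore
\[
N=O\Bigl(\frac{d}{\epsilon^2}\log\frac d\epsilon\Bigr),\qquad
2Nb=O\Bigl(\frac{\max(1,\sigma^2)\,d^2}{\epsilon^2}\log\frac d\epsilon\Bigr).
\]
\item[(b)] If $d\ge2$, the choices $h=\epsilon^2/d^2$ and
$\nu=\epsilon/\sqrt d$ printed in~\cite{RSBG} give
$W_2(\varpi_N,\pi)\le11\sqrt{(M+1)/m}\;\epsilon$.
\end{enumerate}
\end{theorem}

The polynomial bound on $w_0$ serves only to write the logarithm as
$\log(d/\epsilon)$, and is implicit in~\cite{RSBG}.

\begin{remark}[The changes to the tuning are necessary]\label{rem:tuning}
Take $F=f=\|\theta\|^2/2$, so that $m=M=1$, $\sigma=0$ and $b=d$. Each summand
of~\eqref{eq:g} has the form $uu^\top\theta+\frac\nu2\|u\|^2u$. Hence
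$\E x_n=(1-h)^n\E x_0$, and by~\eqref{eq:moments} below,
$s_n=\E\|x_n\|^2$ satisfies
\[
s_{n+1}=\Bigl((1-h)^2+h^2\,\frac{d+1}{d}\Bigr)s_n+2hd
+\frac{h^2\nu^2(d+2)(d+4)}{4}.
\]
Also $W_2(\varpi_n,\pi)\ge\max(\|\E x_n\|,\sqrt{s_n}-\sqrt d)$. This accounts
for the three differences between~\eqref{eq:tuning} and the printed tuning.
\begin{enumerate}
\item[(i)] \emph{The power of $d$ in $h$.} Let $\epsilon=1/2$,
$h=\epsilon^2/d^2$, and start at a point of norm $\sqrt d$. After
$O(d\log d)$ steps the distance is still at least $(1-o(1))\sqrt d$.
\item[(ii)] \emph{Constant factors.} Let $d=1$ and $\epsilon^2=3/4$, which is
admissible. The printed step is $h=3/4$. Then $s_{n+1}\ge\frac{19}{16}s_n+\frac32$,
so the distance tends to infinity.
\item[(iii)] \emph{The cap on $\nu$ for large $\epsilon$.} Let
$\epsilon^2=d/8$, and let $h$ and $\nu$ be fixed multiples of $\epsilon^2/d$
and $\epsilon/\sqrt d$. Then $h$ and $\nu$ are constants. For every $n\ge1$
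the distance is at least $h\nu d/2-\sqrt d$, which is not $O(\epsilon)$.
\end{enumerate}
\end{remark}

\begin{remark}[Regularity of the oracle]
The variance bound in~\cite[Lemma~1.1]{RSBG} has noise term
$2(d+5)\sigma^2/b$. This needs smoothness of each $F(\cdot,\xi)$, which is not
among the stated hypotheses. Indeed, let
$F(\theta,\xi)=\|\theta\|^2/2+\sigma\xi\sqrt{\nu^4+\|\theta\|^2}$, with $\xi$
a uniform random sign. As $\nu\to0$, the variance of $g_{\nu,b}(0)$ tends to
$d(d+2)\sigma^2/b$, which violates that bound for $d\ge4$.
Lemma~\ref{lem:var} has this larger term, and the batch size of~\cite{RSBG} is
large enough for it. So Theorem~\ref{thm:main} needs no extra hypothesis.
\end{remark}

\begin{remark}[Condition number]
The bound on $W_2$ in the proof of~\cite[Theorem~2.1]{RSBG} has discretization
and bias terms $3.3\kappa\sqrt{hd}+2\kappa\nu\sqrt d$. The corresponding terms
from~\eqref{eq:bound} are $\sqrt{\kappa hd/3}+\nu\sqrt{\kappa d}$. With exact
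gradients and $h\le1/M$, our proof gives
$W_2^2(\varpi_n,\pi)\le(1-mh)^nw_0^2+\kappa hd/3$. This is the constant-step
bound of~\cite[Theorem~9]{DMM} with $1/3$ in place of $2$. For small $h$ it is
weaker than the bound of~\cite{PeW}.
\end{remark}

\section{One-Point Setting}\label{sec:one}

Suppose now that $F(\theta,\xi)=f(\theta)+\xi$, with $\E\xi=0$ and
$\E\xi^2=\sigma^2$, and that the two evaluations in each summand
of~\eqref{eq:g} carry independent copies of $\xi$.

\begin{theorem}\label{thm:one}
In this setting, under Assumption~\ref{as:f}, Theorems~\ref{thm:bound}
and~\ref{thm:main} hold with $\sigma^2$ replaced by
$\tilde\sigma^2=2\sigma^2/(\nu^2d)$. In particular, let $\epsilon\le1$ be
admissible, take equality in~\eqref{eq:tuning}, and let $w_0$ be at most
polynomial in $d$. Then accuracy $\epsilon$ is reached with
$O(\max(1,\sigma^2)\,d^2\epsilon^{-4}\log(d/\epsilon))$ oracle calls.
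\end{theorem}

This is the oracle complexity stated in~\cite[Theorem~4.2]{RSBG}.

\section{Discussion}

A coupling proof needs a comparison point that has law $\pi$ and receives the
same Gaussian increment as the algorithm. The Langevin diffusion supplies one,
but so does an ordinary differential equation, whose displacement is bounded
simply by time multiplied by speed. We have used this to recover the ZO-LMC
complexities of~\cite{RSBG}, and we do not claim that they are optimal. The
results of that paper on kinetic dynamics, log-Sobolev targets and variable
selection are not treated here.

\appendix

\section{Notation}

A subscript on $\E$ lists the variables being averaged, with all others held
fixed. The letter $u$ denotes a standard Gaussian vector in $\R^d$, for which
\begin{equation}\label{eq:moments}
\E(uu^\top-I_d)^2=(d+1)I_d,\qquad \E\|u\|^4=d(d+2),\qquad
\E\|u\|^6=d(d+2)(d+4).
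\end{equation}

\section{Proofs for Section~\ref{sec:main}}

\begin{lemma}\label{lem:var}
For every $\theta$, we have $\E g_{\nu,b}(\theta)=\E\nabla f(\theta+\nu u)$ and
\[
\sqrt b\,\|g_{\nu,b}(\theta)-\E g_{\nu,b}(\theta)\|_{L_2}
\le\sqrt{d+1}\,\|\nabla f(\theta)\|
+\sqrt{d(d+2)}\,\bigl(\sigma+\tfrac12M\nu\sqrt{d+4}\bigr).
\]
\end{lemma}

\begin{proof}
By independence it suffices to take $b=1$. The formula for the mean follows by
averaging over $\xi$ and integrating by parts in $u$. Splitting $F=f+(F-f)$
and expanding $f$ to first order gives
\[
g_{\nu,1}(\theta)-\nabla f(\theta)=(uu^\top-I_d)\nabla f(\theta)+\rho u+\eta u,
\]
where
\[
|\rho|\le\tfrac12M\nu\|u\|^2,\qquad
\eta=\int_0^1\bigl\langle\nabla F(\theta+t\nu u,\xi)
-\nabla f(\theta+t\nu u),\,u\bigr\rangle\,dt .
\]
Cauchy--Schwarz and Assumption~\ref{as:F} give
$\E_\xi\,\eta^2\le\sigma^2\|u\|^2$. By~\eqref{eq:moments} and the triangle
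inequality, $\|g_{\nu,1}(\theta)-\nabla f(\theta)\|_{L_2}$ obeys the stated
bound. Centering at the mean can only decrease this norm.
\end{proof}

\begin{lemma}\label{lem:polar}
Let $f\in C^2$ satisfy Assumption~\ref{as:f}. For $p,q,\Delta\in\R^d$ and
$G=\nabla f(p)-\nabla f(q)$,
\[
\|\Delta-hG\|^2\le(1-mh)\|\Delta\|^2+hM\|p-q-\Delta\|^2
-h\Bigl(\frac1M-h\Bigr)\|G\|^2 .
\]
\end{lemma}

\begin{proof}
Put $r=p-q$ and $H=\int_0^1\nabla^2f(q+tr)\,dt$. Then $G=Hr$, and $H$ is
symmetric with spectrum in $[m,M]$. In particular $H\succeq H^2/M$. By
polarization,
\begin{align*}
2\langle\Delta,G\rangle
&=\Delta^\top H\Delta+r^\top Hr-(r-\Delta)^\top H(r-\Delta)\\
&\ge m\|\Delta\|^2+\frac1M\|G\|^2-M\|r-\Delta\|^2 .
\end{align*}
Insert this into
$\|\Delta-hG\|^2=\|\Delta\|^2-2h\langle\Delta,G\rangle+h^2\|G\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Suppose first that $f\in C^2$. Since $mh\le1$, summing a geometric series
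reduces the theorem to
\begin{equation}\label{eq:rec}
W_2^2(\varpi_{n+1},\pi)\le(1-mh)\,W_2^2(\varpi_n,\pi)+hR .
\end{equation}
Let $(x,y)$ be any coupling of $\varpi_n$ and $\pi$ with $\Delta=x-y$ square
integrable. Let $x^+=x-hg_{\nu,b}(x)+\sqrt{2h}\,\varepsilon$ be a step
of~\eqref{eq:alg}, whose randomness is independent of $(x,y)$.

\smallskip\noindent\emph{The comparison point.}
Let $q$ solve Newton's equation
\[
\ddot q=-\nabla f(q),\qquad q(0)=y,\qquad \dot q(0)=\varepsilon .
\]
The vector field $(q,v)\mapsto(v,-\nabla f(q))$ is $C^1$, Lipschitz and
divergence-free. Its flow is therefore global and preserves Lebesgue measure
(Liouville's theorem). The flow also conserves $f(q)+\|v\|^2/2$, so it
preserves the law $\pi\otimes N(0,I_d)$ of $(y,\varepsilon)$. Thus for every
$t\ge0$,
\begin{equation}\label{eq:flow}
q(t)\sim\pi,\qquad
\|q(t)-y\|_{L_2}\le\int_0^t\|\dot q(s)\|_{L_2}\,ds=t\sqrt d .
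\end{equation}
Put $T=\sqrt{2h}$. Let $\tau$ be an independent random time with density
$(T-t)/h$ on $[0,T]$, so that $\E\tau^2=h/3$. Taylor's formula reads
\[
q(T)=y+T\varepsilon-\int_0^T(T-t)\nabla f(q(t))\,dt
=y-h\,\E_\tau\nabla f(q(\tau))+\sqrt{2h}\,\varepsilon .
\]

\smallskip\noindent\emph{One step.}
Take a further independent $u\sim N(0,I_d)$ and set
\[
G=\nabla f(x+\nu u)-\nabla f(q(\tau)),\qquad
\zeta=g_{\nu,b}(x)-\E_u\nabla f(x+\nu u).
\]
Then $x^+-q(T)=\E_{u,\tau}[\Delta-hG]-h\zeta$. The first term is a function of
$(x,y,\varepsilon)$. Given these variables, $\zeta$ is centered by
Lemma~\ref{lem:var}. Since $q(T)\sim\pi$, orthogonality and Jensen's
inequality yield
\begin{equation}\label{eq:split}
W_2^2(\varpi_{n+1},\pi)\le\E\|\Delta-hG\|^2+h^2\,\E\|\zeta\|^2 .
\end{equation}

For the first term, apply Lemma~\ref{lem:polar} at the points $x+\nu u$ and
$q(\tau)$. Their difference minus $\Delta$ is $\nu u-(q(\tau)-y)$. As $u$ is
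centered and independent of the rest, \eqref{eq:flow} bounds the mean square
of this vector by $\nu^2d+hd/3$. Hence
\begin{equation}\label{eq:drift}
\E\|\Delta-hG\|^2\le(1-mh)\,\E\|\Delta\|^2+hMd\Bigl(\nu^2+\frac h3\Bigr)
-h\Bigl(\frac1M-h\Bigr)\E\|G\|^2 .
\end{equation}

For the second term, integration by parts gives
$\int\|\nabla f\|^2d\pi=\int\operatorname{tr}\nabla^2f\,d\pi\le Md$. There are
no boundary terms, because $\nabla f$ grows at most linearly and $\pi$ has
Gaussian decay. Since $q(\tau)\sim\pi$ and $\nabla f$ is $M$-Lipschitz,
\[
\|\nabla f(x)\|_{L_2}\le\|G\|_{L_2}+\sqrt{Md}+M\nu\sqrt d .
\]
Now apply Lemma~\ref{lem:var} conditionally on $x$, and use
$1\le\frac12\sqrt{d+4}$. This gives
$\sqrt b\,\|\zeta\|_{L_2}\le\sqrt{d+1}\,\|G\|_{L_2}+\sqrt{d(d+2)}\,\Lambda$,
and so
\begin{equation}\label{eq:noise}
h^2\,\E\|\zeta\|^2\le\frac{2h^2(d+1)}{b}\,\E\|G\|^2
+\frac{2h^2d(d+2)\Lambda^2}{b}.
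\end{equation}

In the sum of~\eqref{eq:drift} and~\eqref{eq:noise}, the coefficient of
$\E\|G\|^2$ is nonpositive by~\eqref{eq:step}. The right side
of~\eqref{eq:split} is thus at most $(1-mh)\,\E\|\Delta\|^2+hR$. Taking the
infimum over couplings proves~\eqref{eq:rec}.

\smallskip\noindent\emph{Potentials that are not $C^2$.}
The smooth potential $f_\delta=\E f(\cdot+\delta u)$ and the oracle
$F-f+f_\delta$ satisfy the assumptions with the same $m,M,\sigma$, and
$0\le f_\delta-f\le M\delta^2d/2$. Let $\delta\to0$. The densities
$\pi_\delta\propto e^{-f_\delta}$ satisfy $\pi_\delta/\pi\to1$ uniformly, so
$W_2(\pi_\delta,\pi)\to0$. Drive all the chains by the same random variables.
Since $F(\cdot,\xi)$ is continuous, induction shows that their $n$-th iterates
converge almost surely to $x_n$. As $W_2$ is lower semicontinuous under weak
convergence, \eqref{eq:bound} passes to the limit.
\end{proof}

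\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $2(d+2)/b\le6/\max(1,\sigma^2)$ and
$\Lambda^2\le3(M+\sigma^2+5M^2\nu^2d)$. Also
$(1-mh)^Nw_0^2\le e^{-mhN}w_0^2\le\epsilon^2/4$ when $mh\le1$. So
whenever~\eqref{eq:step} holds, Theorem~\ref{thm:bound} gives
\begin{equation}\label{eq:simple}
W_2^2(\varpi_N,\pi)\le\frac{\epsilon^2}{4}+\frac{M\nu^2d}{m}
+\frac{hd}{m}\bigl(19(M+1)+90M^2\nu^2d\bigr).
\end{equation}
The range of $\epsilon$ implies $M\epsilon^2\le(d+5)/8\le d$.

(a) Here $Mh\le1/100$ and $1+2(d+1)/b\le5$, so~\eqref{eq:step} holds. Since
$M\nu^2d\le\min(m\epsilon^2,1)/4$, the last two terms of~\eqref{eq:simple} are
at most $\epsilon^2/4$ and $\epsilon^2/2$.

(b) The left side of~\eqref{eq:step} is at most $(d+5)(3d+2)/(8d^3)$, which is
at most $7/8$ for $d\ge2$. Since $\nu^2d=\epsilon^2$ and
$hd\le\min(\epsilon^2,1/M)$, the right side of~\eqref{eq:simple} is at most
$111(M+1)\epsilon^2/m$.
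\end{proof}

\section{Proofs for Section~\ref{sec:one}}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
The noise level enters the proofs above only through Lemma~\ref{lem:var}. In
that lemma we now have $\eta=(\xi-\xi')/\nu$, which is centered and
independent of $u$. The mean of the estimator is therefore unchanged, and
\[
\E\|\eta u\|^2=\frac{2\sigma^2d}{\nu^2}\le d(d+2)\,\tilde\sigma^2 .
\]
Thus the lemma and both theorems hold with $\tilde\sigma$ in place of
$\sigma$. With equality in~\eqref{eq:tuning} we have
$\tilde\sigma^2=8M\sigma^2/\min(m\epsilon^2,1)$. For $\epsilon\le1$ the batch
size is then $O(\max(1,\sigma^2)\,d/\epsilon^2)$, while the number of
iterations is unchanged.
\end{proof}

\end{document}
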